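# An Exact Condition for the Full Convergence of a Reduced Jacobian Scheme with Quasiconvex Criteria on Possibly Degenerate Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $C^1$ quasiconvex criteria, the reduced Jacobian scheme FC-RJM of El Maghri and Elboulqe is known to generate a convergent sequence under four hypotheses: a nondegenerate polyhedron, a basis property, finitely many basis changes, and bounded iterates. We keep its direction and modify its ratio test and its pivoting rule. The resulting variant is started at a nondegenerate point with a generic perturbation vector. Without any of the four hypotheses, its iterates either converge to a Pareto KKT-stationary point or tend to infinity in norm. When one adaptive artificial constraint is added, they converge to such a point if and only if some feasible point is at least as good as all of them in every criterion. The proof allows infinitely many basis changes, provided that the values of the leaving variables are square summable. An example shows that FC-RJM can fail to converge on a nondegenerate polytope if Wolfe's criterion is applied at every iteration.

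**Keywords:** multicriteria optimization; reduced gradient method; degeneracy; quasiconvexity; full convergence

**AMS Subject Classification:** 90C29; 90C30; 90C52

## 1 Introduction

Descent methods for a multicriteria optimization problem (MOP) decrease all the criteria at once, with no weights fixed in advance. They go back to Mukai [13] and to Fliege and Svaiter [9]. The basic guarantee for such a method is *global convergence*: every accumulation point is stationary. *Full convergence*, that is, convergence of the whole sequence, usually needs some convexity. For steepest descent with one criterion, it was obtained in [3, 11]. For quasiconvex criteria, Bello Cruz, Lucambio Pérez and Melo [1] proved it for the projected gradient method, provided that some feasible point is at least as good as all the iterates. That method solves a program over the whole feasible set at each iteration.

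Under linear constraints, Wolfe's reduction [17] avoids this program. El Maghri and Elboulqe extended the reduction to MOPs in [6]. In [7] they introduced the variant FC-RJM, whose subproblem has one variable per criterion and whose scalar case is a scheme of Wang [15, 16]. Their main theorem gives full convergence for quasiconvex criteria under four hypotheses:

- the feasible polyhedron is nondegenerate;
- a basis property $(\mathcal H)$ holds;
- the number of basis changes is finite;
- the iterates are bounded.

The last three concern the run of the algorithm rather than the data. As explained in [7], $(\mathcal H)$ cannot simply be omitted [12], although special basis rules enforce it on nondegenerate polyhedra [14, 18]. The first two hypotheses are still made in the later work [8]. The third arises because each basis measures distances in its own metric. The variable metric theory of Combettes and Vũ [5] does not remove it, since their summability condition forces a sequence drawn from finitely many metrics to be eventually constant.

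In this paper we remove the first three hypotheses and replace the fourth by a necessary and sufficient condition. We first observe that a variable leaving the basis with value zero, near an accumulation point, does not increase the reduced distance to that point. For quasiconvex criteria, a sequence having an accumulation point therefore converges as soon as the leaving values are square summable (Theorem 4.2). This already improves the theorem of [7] for the original algorithm (Corollary 4.1).

We then let variables leave the basis when they reach a small moving floor, which gives the variant MF-RJM. It requires a nondegenerate starting point, as in [7], and a generic floor. Its accumulation points are stationary for all $C^1$ criteria (Theorem 4.1). For quasiconvex criteria it converges whenever it has an accumulation point (Theorem 4.3). With one artificial constraint, it converges exactly under the condition used in [1] (Theorem 4.4). Section 5 shows that some restriction on the basis changes is unavoidable.

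The floor is a form of Charnes' perturbation [4]. A tolerance that moves at each iteration appears in the EXPAND procedure [10], and our halving test is in the spirit of the pivoting operation of Yue and Han [18]. The particular feature here is the speed of the floor, which is tied to the steplength. This preserves the direction of [7] and makes the leaving values square summable.

## 2 FC-RJM outline

Let $F=(f_1,\dots,f_r):\mathbb R^n\to\mathbb R^r$ be $C^1$, and let $A$ be an $m\times n$ matrix of rank $m<n$ with columns $a_1,\dots,a_n$. We consider
$$(MOP)\qquad \min_{x\in S}F(x),\qquad S=\{x\in\mathbb R^n:\ Ax=b,\ x\ge0\}.$$
Vector inequalities are componentwise, and $\Lambda$ is the unit simplex of $\mathbb R^r$. A point $x\in S$ is *Pareto KKT-stationary* if
$$JF(x)^T\lambda+A^Tv=u,\qquad u\cdot x=0$$
for some $\lambda\in\Lambda$, $u\in\mathbb R^n_+$ and $v\in\mathbb R^m$. The mapping $F$ is *quasiconvex* on a convex set if every $f_j$ is. For $x,y$ in that set, $F(y)\le F(x)$ then implies $JF(x)(y-x)\le0$.

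A *basis* is an index set $B$ such that $A_B$ is invertible, and $N$ denotes its complement. A point $x\in S$ is *nondegenerate* if $x_B>0$ for some basis, that is, if the columns $a_i$ with $x_i>0$ span $\mathbb R^m$. The polyhedron is nondegenerate if all its points are. By *Wolfe's criterion* at $x$ we mean the choice of a basis maximizing $\sum_{i\in B}x_i$.

The reduced Jacobian is $U_N(x)=JF_N(x)-JF_B(x)A_B^{-1}A_N$. Since there are finitely many bases, there is $\kappa\ge1$ such that, for every basis and every $v\in\ker A$,
$$JF(x)v=U_N(x)v_N,\qquad \|v\|\le\kappa\|v_N\|. \tag{1}$$
Write $\lfloor\cdot\rfloor_+$ for the componentwise positive part, and put
$$\delta_N(\lambda,x)=\lfloor x_N-U_N(x)^T\lambda\rfloor_+-x_N .$$
The FC-RJM direction at $x$ for the basis $B$ is
$$d_N=\delta_N(\lambda(x),x),\qquad d_B=-A_B^{-1}A_Nd_N, \tag{2}$$
where $\lambda(x)$ solves
$$(\mathcal P_x)\qquad \min_{\lambda\in\Lambda}\ \tfrac12\big\|\lfloor x_N-U_N(x)^T\lambda\rfloor_+\big\|^2+x_N\cdot U_N(x)^T\lambda .$$

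The following properties come from [7]. We include the proof to make clear that $x_B$ may have zero components.

**Proposition 2.1** *Let $x\in S$, let $B$ be any basis, and put $u_N=U_N(x)^T\lambda(x)$.*

(i) *We have $d_N\ge-x_N$, and $(d_N+u_N)\cdot(y_N-x_N-d_N)\ge0$ for all $y\in S$.*

(ii) *We have $\nabla f_j(x)\cdot d\le-\|d_N\|^2$ for $j=1,\dots,r$.*

(iii) *If $\delta_N(\lambda,x)=0$ for some $\lambda\in\Lambda$, then $x$ is Pareto KKT-stationary. The multiplier $u$ may be taken equal to $0$ on $B$ and to $U_N(x)^T\lambda$ on $N$.*

*Proof* (i) The vector $x_N+d_N$ is the projection of $x_N-u_N$ onto the nonnegative orthant.

(ii) The objective of $(\mathcal P_x)$ has gradient $-U_N(x)\delta_N(\lambda,x)$. Testing its optimality condition at the $j$th vertex of $\Lambda$ gives $(U_N(x)d_N)_j\le u_N\cdot d_N$. Assertion (i) with $y=x$ gives $u_N\cdot d_N\le-\|d_N\|^2$. We conclude by (1).

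(iii) The hypothesis means that $U_N(x)^T\lambda$ is nonnegative and orthogonal to $x_N$. Take $v=-(A_B^{-1})^TJF_B(x)^T\lambda$. □

Fix $\beta\in\,]0,1[$. If $d_N\ne0$, assertion (ii) shows that Armijo's condition
$$F(x+td)<F(x)+\beta t\,JF(x)d \tag{3}$$
holds for all small $t>0$.

We call *FC-RJM sequence* any infinite sequence in $S$ of the form $x^{k+1}=x^k+t_kd^k$, where $d^k$ is the direction (2) at $x^k$ for some basis $B_k$, and $t_k\in\,]0,1]$ satisfies (3). The *original algorithm* of [7] is the case where $x^k_{B_k}>0$ and $t_k$ is the largest feasible step $2^{-p}$, $p\ge0$, satisfying (3). Its analysis uses the following hypothesis.

$(\mathcal H)$ If a subsequence converges to a point $x^*$ that is not Pareto KKT-stationary, and $x^k_B>0$ along it for a basis $B$, then $x^*_B>0$.

**Theorem 2.1** ([7, Theorems 4.1 and 4.2(i)]) *Let $S$ be nondegenerate and let $(\mathcal H)$ hold. Then every accumulation point of the original algorithm is Pareto KKT-stationary. If moreover $F$ is quasiconvex on $S$, the iterates are bounded and the basis changes finitely many times, then the iterates converge.*

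## 3 The MF-RJM variant

We shall keep the iterates above a floor $\varepsilon\omega$, where $\omega\ge0$ is fixed and $\varepsilon>0$ decreases. For an index set $I$, let $C_I$ and $L_I$ be the convex cone and the linear space generated by the columns $a_i$, $i\in I$. We say that $\omega\in\mathbb R^n_+$ is *admissible* if
$$A\omega\notin L_I\quad\text{for every } I \text{ such that } L_I\ne\mathbb R^m \text{ and } b\in C_I .$$

**Remark 3.1** If $S$ is nondegenerate, there is no such $I$, so $\omega=0$ is admissible. In general, let $x\in S$ satisfy $x_B>0$ for a basis $B$, and take $\omega_N=0$. Admissibility only requires $\omega_B$ to avoid finitely many proper subspaces. Hence almost every $\omega_B$ with $0<\omega_B<x_B$ is suitable. So is $\omega_B=(s,s^2,\dots,s^m)$ for every sufficiently small $s>0$, because a nonzero polynomial has finitely many roots.

The existence of one nondegenerate point does not restrict the polyhedron. Delete the variables that vanish identically on $S$, and then the redundant equations. Every point of the relative interior becomes positive, hence nondegenerate. This does not affect stationarity, which by Farkas' lemma means that $\lambda\cdot JF(x)(y-x)\ge0$ for some $\lambda\in\Lambda$ and all $y\in S$.

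The next lemma shows that the part of $S$ above a low floor is nondegenerate, with a margin proportional to $\varepsilon$.

**Lemma 3.1** *Let $\omega$ be admissible. There are $\sigma,\bar\varepsilon>0$ with the following property. If $0<\varepsilon\le\bar\varepsilon$, $x\in S$ and $z:=x-\varepsilon\omega\ge0$, then the columns $a_i$ with $z_i\ge\sigma\varepsilon$ span $\mathbb R^m$.*

*Proof* Let $L_I\ne\mathbb R^m$. If $b\notin C_I$, then $\operatorname{dist}(b,C_I)>0$, since $C_I$ is closed. If $b\in C_I$, then
$$\operatorname{dist}(b-\varepsilon A\omega,C_I)\ge\varepsilon\operatorname{dist}(A\omega,L_I)>0 .$$
There are finitely many sets $I$. We can therefore find $c,\bar\varepsilon>0$ such that $\operatorname{dist}(b-\varepsilon A\omega,C_I)\ge c\varepsilon$ whenever $L_I\ne\mathbb R^m$ and $0<\varepsilon\le\bar\varepsilon$.

Put $\sigma=c/(2\sum_i\|a_i\|)$ and $I=\{i:z_i\ge\sigma\varepsilon\}$. The vector $b-\varepsilon A\omega=Az$ lies within $c\varepsilon/2$ of $A_Iz_I\in C_I$. Hence $L_I=\mathbb R^m$. □

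In the algorithm, $z$ always stands for the current *slack* $x-\varepsilon\omega$.

**Algorithm MF-RJM:**

1. Fix $\beta,\tau\in\,]0,1[$. Choose $x\in S$, a basis $B$ and an admissible $\omega$ with $\omega\le x$ and $\omega_B<x_B$. Set $\varepsilon=\theta=1$.

2. Compute $d$ by (2). If $d_N=0$, then STOP.

3. Put
$$\bar t=\min\Big(\{\tau\}\cup\Big\{\frac{-z_j}{d_j+\varepsilon\omega_j}:\ j\in B,\ d_j+\varepsilon\omega_j<0\Big\}\Big).$$
Let $t$ be the largest of $\bar t,\bar t/2,\bar t/4,\dots$ satisfying (3). Set $x:=x+td$ and $\varepsilon:=(1-t)\varepsilon$.

4. While some $j\in B$ has $z_j=0$, do the following. Among the indices $i\in N$ with $(A_B^{-1}a_i)_j\ne0$, choose one with the largest slack. If it exists and $z_i\ge\theta\varepsilon$, replace $j$ by $i$ in $B$. Otherwise halve both $\varepsilon$ and $\theta$. When $z_B>0$, return to Step 2.

We denote by $x^k,B_k,\varepsilon_k,z^k$ the values at Step 2 of iteration $k$, and by $\bar t_k,t_k$ the steps computed in Step 3.

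**Proposition 3.1** *The algorithm is well defined. It either stops at a Pareto KKT-stationary point or generates an FC-RJM sequence. In the latter case there is $k_0$ such that, for $k\ge k_0$, the parameter $\theta>0$ is constant and:*

(i) *$\varepsilon_{k+1}=(1-t_k)\varepsilon_k$ and $z^{k+1}=z^k+t_k(d^k+\varepsilon_k\omega)$;*

(ii) *$z^{k+1}_j=0$ for $j\in B_k\setminus B_{k+1}$, and $z^{k+1}_i\ge\theta\varepsilon_{k+1}$ for $i\in B_{k+1}\setminus B_k$;*

(iii) *if $t_k=\bar t_k<\tau$, then $B_{k+1}\ne B_k$.*

*Proof* Suppose that $x\in S$, $\varepsilon>0$, $z\ge0$ and $z_B>0$ at Step 2, as is the case initially. If $d_N=0$, Proposition 2.1(iii) applies. Otherwise $\bar t>0$, and the backtracking terminates.

Step 3 replaces $z$ by $z+t(d+\varepsilon\omega)$. The basic part of this vector is nonnegative by the choice of $\bar t$. Its nonbasic part is at least $(1-t)z_N$, because $d_N\ge-x_N$. Since $Ad=0$ and $t\le\tau<1$, the new point is feasible and $\varepsilon$ stays positive. Halving $\varepsilon$ does not decrease any slack.

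Now suppose that $\varepsilon\le\bar\varepsilon$ and $\theta\le\sigma$ in Step 4. By Lemma 3.1, some $i$ with $z_i\ge\sigma\varepsilon$ satisfies $(A_B^{-1}a_i)_j\ne0$. We have $i\ne j$ because $z_j=0$, and therefore $i\in N$. So an exchange is made. After $h$ halvings, both $\varepsilon$ and $\theta$ are at most $2^{-h}$. Hence the whole run contains only finitely many halvings. Each exchange reduces the number of zero basic slacks, so Step 4 terminates.

Take $k_0$ beyond the last halving. For $k\ge k_0$, the slack does not change during Step 4, which gives (i) and (ii). If $t_k=\bar t_k<\tau$, some basic slack vanishes after Step 3, and its index leaves the basis. This gives (iii). □

**Remark 3.2** The subproblem is still $(\mathcal P_x)$, and each exchange is an ordinary pivot. If $S$ is nondegenerate and $\omega=0$, then $\varepsilon$ and $\theta$ have no effect on the iterates. We recover FC-RJM with backtracking from the feasible bound, capped at $\tau$, in which a vanishing basic variable is replaced by the largest eligible one.

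## 4 Convergence analysis

Throughout this section the sequences are infinite. We begin with the usual consequence of Armijo's condition.

**Lemma 4.1** *If an FC-RJM sequence has an accumulation point $x^*$, then $x^*\in S$, the values $F(x^k)$ decrease to $F(x^*)$, and $\sum_kt_k\|d^k\|^2<\infty$. In particular, $x^{k+1}-x^k\to0$.*

*Proof* By (1), (3) and Proposition 2.1(ii),
$$f_j(x^k)-f_j(x^{k+1})\ge\beta\kappa^{-2}t_k\|d^k\|^2\qquad(j=1,\dots,r).$$
Thus $F(x^k)$ decreases, and its limit is $F(x^*)$ by continuity. It remains to sum over $k$ and to note that $t_k\le1$ and that $S$ is closed. □

The next estimate is used for both global and full convergence. Let
$$Q=\{q\ge1:\ B_q\ne B_{q-1}\}.$$

**Lemma 4.2** *If a sequence generated by MF-RJM has an accumulation point, then $\sum_{q\in Q}\varepsilon_q^2<\infty$.*

*Proof* Fix an index $j$, and let $Q_j$ be the set of those $q$ for which $j\in B_{q-1}\setminus B_q$. For all but finitely many $q\in Q_j$, there is $p$ with $k_0<p<q$ such that $j\notin B_{p-1}$ and $j\in B_k$ for $p\le k<q$. The intervals $[p,q[$ obtained for different $q\in Q_j$ are disjoint. By Proposition 3.1 and $\omega\ge0$,
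$$\theta\varepsilon_p\le z^p_j-z^q_j=-\sum_{k=p}^{q-1}t_k(d^k_j+\varepsilon_k\omega_j)\le\sum_{k=p}^{q-1}t_k\|d^k\| .$$
Multiply by $\varepsilon_q$ and use $\varepsilon_q\le\varepsilon_k\le1$ for $k\le q$. This gives
$$\theta\varepsilon_q^2\le\sum_{k=p}^{q-1}t_k\varepsilon_k\|d^k\|\le\sum_{k=p}^{q-1}\big(t_k\varepsilon_k+t_k\|d^k\|^2\big).$$
The terms $t_k\varepsilon_k=\varepsilon_k-\varepsilon_{k+1}$, $k\ge k_0$, are summable. So are the terms $t_k\|d^k\|^2$, by Lemma 4.1. Hence $\sum_{q\in Q_j}\varepsilon_q^2<\infty$. Finally, $Q$ is the union of the $n$ sets $Q_j$. □

### 4.1 Global convergence

The following theorem needs no convexity, no nondegeneracy of $S$ and no hypothesis $(\mathcal H)$.

**Theorem 4.1** *Let $x^*$ be an accumulation point of a sequence generated by MF-RJM. There are a basis $B$, a vector $\lambda^*\in\Lambda$ and a subsequence along which $B_k=B$, $x^k\to x^*$ and $\lambda(x^k)\to\lambda^*$, such that $\delta_N(\lambda^*,x^*)=0$. In particular, $x^*$ is Pareto KKT-stationary.*

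*Proof* It suffices to find a subsequence along which $x^k\to x^*$ and $d^k_{N_k}\to0$. The assertion then follows from the finiteness of the set of bases, the compactness of $\Lambda$, the continuity of $\delta_N$ and Proposition 2.1(iii).

Suppose that there is no such subsequence. Then there are $\rho,c>0$ such that $\|d^k_{N_k}\|\ge c$ for all large $k$ with $\|x^k-x^*\|\le\rho$. For these $k$,
$$\|x^{k+1}-x^k\|\le c^{-1}t_k\|d^k\|^2 .$$
By Lemma 4.1, we can choose a large $K$ such that
$$\|x^K-x^*\|+c^{-1}\sum_{k\ge K}t_k\|d^k\|^2\le\rho .$$
By induction, all later iterates lie within $\rho$ of $x^*$. The displacements are then summable, so $x^k\to x^*$. Moreover $\sum_kt_k<\infty$, since $\|d^k\|\ge c$ for $k\ge K$.

As $t_k\le\tau<1$, the product $\prod_k(1-t_k)$ is positive. Hence $\inf_k\varepsilon_k>0$, and Lemma 4.2 shows that $Q$ is finite. For large $k$ we thus have $B_{k+1}=B_k$ and $t_k<\tau$. By Proposition 3.1(iii), $t_k\ne\bar t_k$, so (3) fails for the step $2t_k$.

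The mean value theorem then gives an index $j=j(k)$ and a point $\xi^k\in[x^k,x^k+2t_kd^k]$ such that $\nabla f_j(\xi^k)\cdot d^k\ge\beta\nabla f_j(x^k)\cdot d^k$. By Proposition 2.1(ii),
$$\big(\nabla f_j(\xi^k)-\nabla f_j(x^k)\big)\cdot d^k\ge(1-\beta)c^2 .$$
The directions $d^k$ are bounded by (2), and both $x^k$ and $\xi^k$ tend to $x^*$. The left side therefore tends to zero, which is a contradiction. □

### 4.2 Full convergence

For an arbitrary FC-RJM sequence, we measure a basis change by the values of the leaving variables:
$$\ell_k=\sum_{j\in B_k\setminus B_{k+1}}\big(x^{k+1}_j\big)^2 .$$
Given an accumulation point $x^*$, put
$$W_k=\|x^k_{N_k}-x^*_{N_k}\|^2+\frac2\beta\sum_{j=1}^r\big(f_j(x^k)-f_j(x^*)\big).$$
By (1) and Lemma 4.1,
$$\|x^k-x^*\|^2\le\kappa^2W_k . \tag{4}$$
Also, $W_k\to0$ along every subsequence converging to $x^*$. For a fixed basis and quasiconvex criteria, the decrease of $W_k$ is [7, Lemma 4.1]. We extend it across basis changes.

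**Lemma 4.3** *Let $x^*$ be an accumulation point of an FC-RJM sequence. Let $\rho>0$ be such that $F$ is quasiconvex on $\{x\in S:\|x-x^*\|\le\rho\}$ and every positive component of $x^*$ is at least $3\rho$. If*
$$\|x^k-x^*\|\le\rho,\qquad\|x^{k+1}-x^k\|\le\rho,\qquad\ell_k<\rho^2,$$
*then $W_{k+1}\le W_k+\ell_k$.*

*Proof* Write $N=N_k$ and $u_N=U_N(x^k)^T\lambda(x^k)$. Since $F(x^*)\le F(x^k)$, quasiconvexity and (1) give $u_N\cdot(x^*_N-x^k_N)\le0$. Proposition 2.1(i) with $y=x^*$ then yields
$$d^k_N\cdot(x^k_N-x^*_N)\le-\|d^k_N\|^2-u_N\cdot d^k_N .$$
We use $t_k\le1$, and then (3) weighted by $\lambda(x^k)\in[0,1]^r$:
$$\begin{aligned}\|x^{k+1}_N-x^*_N\|^2&\le\|x^k_N-x^*_N\|^2-2t_k\,u_N\cdot d^k_N\\&\le\|x^k_N-x^*_N\|^2+\frac2\beta\sum_{j=1}^r\big(f_j(x^k)-f_j(x^{k+1})\big).\end{aligned}\tag{5}$$

Now let $j\in B_k\setminus B_{k+1}$. Then $x^{k+1}_j<\rho$, so that $x^*_j\le x^{k+1}_j+2\rho<3\rho$. Hence $x^*_j=0$. Since $N_{k+1}\subset N\cup(B_k\setminus B_{k+1})$, it follows that
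$$\|x^{k+1}_{N_{k+1}}-x^*_{N_{k+1}}\|^2\le\|x^{k+1}_N-x^*_N\|^2+\ell_k .$$
Together with (5), this proves the lemma. □

**Theorem 4.2** *Let an FC-RJM sequence have an accumulation point $x^*$, and let $F$ be quasiconvex on a convex neighbourhood of $x^*$ in $S$. If $\sum_k\ell_k<\infty$, then $x^k\to x^*$.*

*Proof* Let $\rho>0$ be small enough for Lemma 4.3. Choose $K$ such that $\|x^{k+1}-x^k\|\le\rho$ for all $k\ge K$ and
$$W_K+\sum_{k\ge K}\ell_k<\rho^2/\kappa^2 .$$
In particular, $\ell_k<\rho^2$ for $k\ge K$. By (4), Lemma 4.3 and induction,
$$W_k\le W_K+\sum_{i=K}^{k-1}\ell_i\quad\text{and}\quad\|x^k-x^*\|\le\rho\qquad(k\ge K).$$
Since $\rho$ can be taken arbitrarily small, $x^k\to x^*$. □

The summability condition obviously holds when the basis changes finitely many times. For two natural ways of changing the basis, that hypothesis can now be deleted from Theorem 2.1.

**Corollary 4.1** *Let $S$ be nondegenerate, let $F$ be quasiconvex on $S$, and let the original algorithm generate a bounded sequence satisfying $(\mathcal H)$. The sequence converges to a Pareto KKT-stationary point in each of the following cases:*

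(i) *only variables equal to zero leave the basis;*

(ii) *the basis is changed only when a basic variable vanishes, and is then chosen by Wolfe's criterion.*

*In case (ii), the number of basis changes is finite.*

*Proof* In case (i) we have $\ell_k=0$, so Theorems 4.2 and 2.1 apply.

In case (ii), it suffices by Theorem 2.1 to prove that $Q$ is finite. Suppose not. Along a subsequence of $Q$, we have $x^q\to x^*$ and $B_q=B$. The basis $B$ then satisfies Wolfe's criterion at $x^*$. Since $x^*$ is nondegenerate, an index $j\in B$ with $x^*_j=0$ could be exchanged for an index $i$ with $x^*_i>0$. Hence $x^*_B>0$.

Take $\rho$ as in Lemma 4.3. Choose $K$ in the subsequence so large that $W_K\le\rho^2/\kappa^2$ and $\|x^{k+1}-x^k\|\le\rho$ for $k\ge K$. Suppose that $B_k=B$ and $W_k\le W_K$ for some $k\ge K$. Then $\|x^{k+1}-x^*\|\le2\rho$ by (4), so $x^{k+1}_B>0$ and $B_{k+1}=B$. Lemma 4.3 gives $W_{k+1}\le W_k$. By induction the basis never changes after $K$, which is a contradiction. □

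For MF-RJM, the summability condition holds automatically.

**Theorem 4.3** *Let $F$ be quasiconvex on $S$, which may be degenerate, and let $(x^k)$ be generated by MF-RJM.*

(i) *Either $\|x^k\|\to\infty$, or the whole sequence converges to a Pareto KKT-stationary point. The latter holds if $\{x\in S:F(x)\le F(x^0)\}$ is bounded.*

(ii) *If the sequence converges to a nondegenerate point, then the number of basis changes is finite.*

*Proof* (i) If $\|x^k\|\not\to\infty$, there is an accumulation point $x^*$, which is Pareto KKT-stationary by Theorem 4.1. For $k\ge k_0$, Proposition 3.1(ii) shows that each leaving variable has the value $x^{k+1}_j=\varepsilon_{k+1}\omega_j$. By Lemma 4.2,
$$\sum_{k\ge k_0}\ell_k\le\|\omega\|^2\sum_{q\in Q}\varepsilon_q^2<\infty .$$
Theorem 4.2 gives $x^k\to x^*$. The last assertion holds because $F(x^k)\le F(x^0)$.

(ii) Let $x^*$ be the limit and $I=\{i:x^*_i>0\}$. Suppose that $Q$ is infinite. The sequence $(\varepsilon_k)$ decreases, so Lemma 4.2 gives $\varepsilon_k\to0$. Hence $z^k\to x^*$. From some iteration on, the slacks indexed by $I$ are positive and exceed all the others.

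A leaving index $j$ then lies outside $I$. Since $L_I=\mathbb R^m$, some $i\in I$ satisfies $(A_B^{-1}a_i)_j\ne0$, and this index is nonbasic. The entering index has the largest eligible slack, so it belongs to $I$. Each exchange therefore increases the cardinality of $B\cap I$, which cannot happen infinitely often. □

### 4.3 Unbounded polyhedra

For a sequence along which $F$ decreases, put
$$T=\{y\in S:\ F(y)\le F(x^k)\ \text{for all }k\}.$$
Every accumulation point belongs to $T$, so $T\ne\emptyset$ is necessary for convergence. To make it sufficient, we use the classical device of an artificial bounding constraint. For $R>0$, consider the polytope
$$S_R=\Big\{\hat x=(x,x_{n+1})\ge0:\ Ax=b,\ \sum_{i=1}^{n+1}x_i=R\Big\},$$
with the objective $\hat x\mapsto F(x)$. If $x$ is nondegenerate in $S$ and $\|x\|_1<R$, then $\hat x$ is nondegenerate in $S_R$. Conversely, if $\hat x$ is nondegenerate in $S_R$, then $x$ is nondegenerate in $S$, as one sees by deleting the last equation.

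At Step 2 of MF-RJM on $S_R$, define $u\in\mathbb R^{n+1}$ by $u_B=0$ and $u_N=U_N(\hat x)^T\lambda(\hat x)$, and put $\mu=\max_i\lfloor-u_i\rfloor_+$. The radius will be increased when
$$(u_{n+1}-\mu)\frac R2>u\cdot\hat x . \tag{6}$$

**Lemma 4.4** *If (6) holds, then $\lambda(\hat x)\cdot JF(x)(y-x)>0$ for every $y\in S$ with $\|y\|_1\le R/2$.*

*Proof* The corresponding point $\hat y\in S_R$ has $y_{n+1}\ge R/2$, and all the numbers $u_i+\mu$ are nonnegative. Hence
$$u\cdot\hat y=\sum_{i=1}^{n+1}(u_i+\mu)y_i-\mu R\ge(u_{n+1}-\mu)\frac R2>u\cdot\hat x .$$
By (1), applied to $S_R$, we have $u\cdot(\hat y-\hat x)=\lambda(\hat x)\cdot JF(x)(y-x)$. □

**Algorithm MF-RJM with doubling:**

1. Choose a nondegenerate $x\in S$ and $R>2\|x\|_1$.

2. Run MF-RJM on $S_R$ from $\hat x$, with a basis and an admissible vector chosen as in Remark 3.1. At each iteration, check (6) before the stopping test.

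3. As soon as (6) holds, keep the current $x$, double $R$ and return to Step 2.

Each restart is possible, because the current $x$ is nondegenerate in $S$. At a restart we have $\|x\|_1\le R/2$, so Lemma 4.4 with $y=x$ shows that (6) fails. Thus at least one step separates two doublings. We denote by $(x^k)$ the successive points of $S$ produced by all the runs together.

We can now state the main result.

**Theorem 4.4** *Let $F$ be $C^1$ and quasiconvex on $S$, which may be degenerate and unbounded. If MF-RJM with doubling stops, it does so at a Pareto KKT-stationary point of (MOP). Otherwise the following are equivalent:*

(i) *$T\ne\emptyset$;*

(ii) *$\|x^k\|$ does not tend to infinity;*

(iii) *the whole sequence $(x^k)$ converges to a Pareto KKT-stationary point of (MOP).*

*Proof* We first make an observation. Suppose that $\delta_N(\lambda,\hat x)=0$ for some $\lambda\in\Lambda$ and some basis of $S_R$. Define $u$ and $\mu$ from this $\lambda$, and suppose that (6) fails. By Proposition 2.1(iii), $u\ge0$ and $u\cdot\hat x=0$. Hence $\mu=0$, and the failure of (6) gives $u_{n+1}=0$. In the stationarity system for $S_R$, the last component says that the multiplier of the added equation equals $u_{n+1}$. This multiplier therefore vanishes, and $x$ is Pareto KKT-stationary for (MOP). In particular, this settles the case of finite termination.

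The implications (iii) ⇒ (ii) ⇒ (i) hold because $F(x^k)$ decreases. Assume (i), and take $y\in T$. By quasiconvexity, $JF(x^k)(y-x^k)\le0$ for all $k$. By Lemma 4.4, the test (6) always fails once $R\ge2\|y\|_1$. So there are finitely many doublings.

The last run takes place on a fixed polytope $S_R$. By Theorem 4.3 it converges to some $\hat x^*$. Take the subsequence, the basis and the vector $\lambda^*$ given by Theorem 4.1. The strict inequality (6) fails along this subsequence, so by continuity it fails at $(\lambda^*,\hat x^*)$. The observation above shows that $x^*$ is Pareto KKT-stationary for (MOP). □

**Remark 4.1** Condition (i) holds for every run if each decreasing sequence in $F(S)$ has a lower bound in $F(S)$. For $r=1$, it holds whenever the problem has a minimizer. If all the $f_j$ are pseudoconvex, the limit is weakly efficient. Indeed, $F(y)<F(x^*)$ with $y\in S$ would give $JF(x^*)(y-x^*)<0$, which contradicts stationarity. The theorems give no rate of convergence.

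## 5 Examples

We report no numerical experiments. Instead, two exact examples with $r=1$ delimit the role of the basis changes.

**Example 5.1** *Theorem 4.2 covers runs with infinitely many basis changes.* Let $S$ be the unit simplex of $\mathbb R^3$, $f(x)=(x_1-x_2)^2/6$ and $\beta<1/6$. At $x=(a,0,1-a)$, with $0<a<1$ and $B=\{1\}$, formula (2) gives $d=(-a,2a/3,a/3)$. We have
$$\nabla f(x)\cdot d=-\frac{5a^2}{9},\qquad f(x+d)-f(x)=-\frac{5a^2}{54}.$$
The unit step is therefore accepted, and it leads to $(0,2a/3,1-2a/3)$. Take $B=\{2\}$ and continue symmetrically. The basis changes at every iteration, all the $\ell_k$ vanish, and the iterates converge to $(0,0,1)$.

**Example 5.2** *With Wolfe's criterion at every iteration, the original algorithm can fail to converge for a $C^1$ quasiconvex function on a nondegenerate polytope, although $(\mathcal H)$ holds.* As in the counterexamples of Bolte and Pauwels [2], we prescribe a trajectory and fit the function to it. Let
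$$S=\{x\in\mathbb R^5_+:\ x_1+x_2+x_5=10,\ \ x_3+x_4-x_5=10\}.$$
This polytope is nondegenerate, since $b$ is not a multiple of any column. Put $w=(x_1-x_2,\ x_3-x_4)$. We call a nonzero coordinate of $w$ *dominant* if its modulus is between 2 and 4 times that of the other.

Round the eight vertices of the octagon
$$\max\{5|w_1|+|w_2|,\ |w_1|+5|w_2|\}\le1$$
symmetrically, using small circular arcs. We obtain a norm $\nu$ that is $C^1$ away from the origin and agrees with the octagonal norm near every $w$ having a dominant coordinate. Let $f(x)=g(\nu(w))$, where $g$ is $C^1$ and nondecreasing on $[0,\infty[$, with $g'(0)=0$. Then $f$ is $C^1$ and quasiconvex.

*One step.* Put $\gamma=g'(\nu(w))$. Suppose that $w$ has a dominant coordinate and that $4\gamma\le x_5<\min_{i\le4}x_i$. Wolfe's criterion selects the larger variable of each of the pairs $(x_1,x_2)$ and $(x_3,x_4)$. The nonbasic variables are $x'=\min\{x_1,x_2\}$, $x''=\min\{x_3,x_4\}$ and $x_5$, and
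$$|w_1|=10-2x'-x_5,\qquad|w_2|=10-2x''+x_5 .$$
Formula (2) gives $d_N=\gamma(10,2,4)$ if $w_1$ is dominant, and $d_N=\gamma(2,10,-4)$ if $w_2$ is dominant.

Put $s=24\gamma$. A unit step moves the dominant coordinate by $s$ towards zero, possibly past it, and leaves the other coordinate unchanged. It changes $x_5$ by $s/6$ in the first case and by $-s/6$ in the second. In both cases, $\nabla f(x)\cdot d=-5s^2/24$.

*The trajectory.* We arrange such moves in stages $p=10,11,\dots$, with $h_p=4^{-p}$. Start from $x_5=1$ and $w=(4h_{10},h_{10})$. At the beginning of stage $p$, the coordinates of $w$ have moduli $4h_p$ and $h_p$.

First make $M_p\ge1$ moves, each reversing the sign of the dominant coordinate and reducing its modulus by $2h_p/M_p$. Their lengths $s$ lie in $[4h_p,8h_p]$. Then make one move of length $7h_p/4$, which takes that modulus from $2h_p$ to $h_{p+1}$. The other coordinate is now dominant, and stage $p+1$ begins. Thus $x_5$ increases in even stages and decreases in odd stages, by an amount between $\frac23M_ph_p$ and $2M_ph_p$.

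Call a stage *long* if $M_p=\lceil4^p/p\rceil$, and *short* if $M_p=1$. A long stage changes $x_5$ by at least $2/(3p)$ and by less than $1/4$. All the short stages together change it by less than $1/4$.

Make the even stages long and the odd ones short until a stage ends with $x_5>2$. Then reverse the roles until a stage ends with $x_5<1$, and repeat. Each phase ends, because $\sum1/p$ diverges over either parity. Throughout, $1/2\le x_5\le5/2$ and $x_1,\dots,x_4>3$.

*The function.* Let $s_k$ be the length of move $k$, and let $\nu_k$ be the value of $\nu$ before it. In stage $p$, the difference $\nu_k-\nu_{k+1}$ equals $10h_p/M_p$ for a sign-reversing move and $23h_p/4$ for the last move. Hence $\nu_k$ decreases strictly to zero, $s_k\to0$, and
$$\frac{s_k^2}{\nu_k-\nu_{k+1}}\le7M_ph_p\longrightarrow0 .$$
On $[\nu_{k+1},\nu_k]$, define $g'$ as the sum of two functions. The first is the affine function with endpoint values $s_{k+1}/24$ and $s_k/24$. The second is a tent function of area $s_k^2$ that vanishes at both endpoints. Set $g(0)=g'(0)=0$, and keep $g'$ constant beyond $\nu_0$.

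The heights of the tents tend to zero, so $g'$ is continuous and nonnegative. Moreover,
$$g'(\nu_k)=\frac{s_k}{24},\qquad g(\nu_k)-g(\nu_{k+1})>s_k^2>\beta\,\frac{5s_k^2}{24}.$$
The conditions of the one-step computation hold at every point of the trajectory, and each unit step is feasible and satisfies (3). So the algorithm follows this trajectory, for every $\beta\in\,]0,1[$.

All its accumulation points have $w=0$ and minimize $f$, so $(\mathcal H)$ holds. However, $\liminf_kx^k_5\le1$ and $\limsup_kx^k_5\ge2$. The hypothesis on the basis changes can therefore be deleted neither from Theorem 2.1 nor from Theorem 4.2. On the same problem, every infinite sequence generated by MF-RJM converges, by Theorem 4.3.
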